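\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{A Short Proof of Set Convergence for Distributed Sparse Identification
under Cooperative Non-Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the distributed sparse least squares algorithm of Gan and Liu
for stochastic regression models on sensor networks. Their main theorem states
that, under a cooperative non-persistent excitation condition, every sensor almost
surely finds the exact set of zero parameters after finitely many observations.
A short, self-contained proof of this theorem is given. The noise is bounded by a
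scalar martingale inequality and one summation by parts, and the zero set is then
read off from the optimality equation of the estimator. The convergence theory of
distributed least squares and the self-normalized martingale estimate, on which
the original proof rests, are not needed. No assumption is added, and one
hypothesis of the original statement is dropped.
\end{abstract}

\section{Introduction}

In a sensor network, the data of a single sensor are often too poor to determine an
unknown parameter vector, and the sensors have to pool information with their
neighbors. When the vector is sparse, one also wants to know exactly which of its
elements vanish. The LASSO \citep{Tibshirani} and the adaptive LASSO \citep{Zou}
are standard tools for this task. In feedback systems, however, the regressors
depend on the past noise and the excitation need not be persistent, so the
classical analysis of these estimators does not apply.

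For a single sensor, \citet{Zhao} proved that an adaptive LASSO almost surely
recovers the zero set in finite time under a non-persistent excitation condition.
Their proof uses the self-normalized martingale estimate of \citet{LaiWei}.
\citet{GanLiu} extended the algorithm and the result to networks. Their set
convergence theorem (Theorem~3 of the arXiv version) is the subject of the present
paper. More recently, \citet{Wang} obtained set convergence under weaker excitation
by thresholding the least squares (LS) estimate of a single sensor. That is a
different estimator, and its analysis also starts from the sharp LS error bound.

The only earlier proof of the network theorem known to us is the original one,
which has four parts. The first is the error bound of \citet{Xie} for distributed
LS, obtained from a stochastic Lyapunov function, inequalities for convex
combinations of matrices, and Ky Fan's determinant inequality. The second is a
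self-normalized bound on the accumulated noise \citep{GanLiuARX}, which builds on
the same tools. The third is an error bound for the penalized estimate. The fourth,
following \citet{Zhao}, is a contradiction along a subsequence, in which the
information matrix is split into blocks and five terms are estimated.

The contributions of this paper are the following.
\begin{itemize}
\item We show that the first two parts can be removed altogether. A crude bound on
the Euclidean norm of the accumulated noise is enough, and we prove this bound
directly, with no inverse matrices or determinants.
\item We replace the last two parts by one short computation with the optimality
equation. It saves the square root of a condition number, which is exactly what the
crude noise bound costs.
\item As by-products, a growth hypothesis of the original statement disappears, a
wider range of weighting coefficients is allowed, and the graph may be directed.
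\end{itemize}

Several ingredients are known. Proving sparsity from the optimality equation is the
method of \citet{Zou}. Combining that equation with the largest eigenvalue of the
Gram matrix is how \citet{Bickel} bound the number of variables selected by the
LASSO. Lemma~\ref{lem:scalar} is a classical type of estimate
\citep[cf.][]{LaiWei,Wei}, which we prove by the usual dyadic argument, and the
identities (\ref{eq:id1})--(\ref{eq:id3}) can be found in \citet{GanLiuARX}. What
we add is the observation that a scalar estimate suffices, and its transfer to the
network in Lemma~\ref{lem:noise}. Apart from elementary probability, we quote only
three textbook facts, all stated in Section~\ref{sec:problem}. The other two
theorems of \citet{GanLiu}, on the error and the regret of an estimator with an
unweighted penalty, are neither used nor reproved here.

Section~\ref{sec:problem} fixes the notation and the model, and
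Section~\ref{sec:main} states the algorithm and the theorem. The whole proof is in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem formulation}\label{sec:problem}

\subsection{Basic notations}

We write $\bm x(l)$ for the $l$-th element of a vector $\bm x$ and $\|\bm x\|$ for
its Euclidean norm. For symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$
are the extreme eigenvalues, and $\bm A\le\bm B$ means that $\bm B-\bm A$ is
positive semidefinite. We put $\mathrm{sgn}(x)=1$ for $x\ge0$ and
$\mathrm{sgn}(x)=-1$ for $x<0$. Constants in $O(\cdot)$ may depend on the sample
path, but not on time.

A point minimizes a finite convex function if and only if the subdifferential
there contains zero, and the subdifferential of a sum of such functions is the sum
of their subdifferentials \citep{Rockafellar}. Recall that $\partial|x|$ equals
$\{\mathrm{sgn}(x)\}$ for $x\neq0$ and $[-1,1]$ for $x=0$.

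We also use the Burkholder--Davis--Gundy inequality \citep{Burkholder}: for each
$\delta>1$ there is a constant $C_\delta$ such that every real martingale
difference sequence $\{d_k\}$ satisfies
\begin{equation}\label{eq:bdg}
E\sup_{t}\Big|\sum_{k=0}^t d_k\Big|^{\delta}
\le C_\delta\,E\Big(\sum_{k=0}^\infty d_k^2\Big)^{\delta/2}.
\end{equation}

\subsection{Graph theory}

The sensors $1,\dots,n$ are the nodes of an undirected graph $\mathcal G$. The
neighbor set $N_i$ of sensor $i$ contains $i$ itself. The weight matrix
$\mathcal A=(a_{ij})$ is symmetric and stochastic, with $a_{ij}>0$ exactly when
$j\in N_i$. Let $a^{(h)}_{ij}$, $h\ge1$, be the entries of $\mathcal A^h$, and let
$D_{\mathcal G}$ be the diameter of $\mathcal G$ (taken to be $1$ if $n=1$). If
$\mathcal G$ is connected, the following properties hold.
\begin{itemize}
\item[(G1)] If $a^{(h)}_{ij}>0$, then $a^{(h+1)}_{ij}>0$. Moreover,
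$a^{(h)}_{ij}>0$ whenever $h\ge D_{\mathcal G}$.
\item[(G2)] There is $c>0$ such that every nonzero $a^{(h)}_{ij}$ is at least $c$.
Moreover, $\sum_{h\ge1}|a^{(h+1)}_{ij}-a^{(h)}_{ij}|<\infty$.
\end{itemize}
Property (G1) holds because a path can be lengthened by a self-loop. Property (G2)
follows from the Perron--Frobenius theorem: if some power of a stochastic matrix
has only positive entries, then its powers converge geometrically to a matrix with
positive entries \citep{Seneta}.

\subsection{Observation model}

Sensor $i$ observes regressors $\bm\varphi_{t,i}\in\mathbb R^m$ and scalar outputs
\begin{equation}\label{eq:model}
y_{t+1,i}=\bm\varphi_{t,i}^T\bm\theta+w_{t+1,i},\qquad t\ge0,
\end{equation}
where $w_{t+1,i}$ is noise and $\bm\theta\in\mathbb R^m$ is unknown. The regressors
may depend on past outputs. Each sensor seeks the set
\[
H^*=\{l\in\{1,\dots,m\}:\bm\theta(l)=0\}.
\]

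\section{The main results}\label{sec:main}

\subsection{The algorithm}

Take arbitrary initial vectors $\bm\theta_{0,i}$ and positive definite matrices
$\bm P_{0,i}$, and let $\sigma_{0,i}\equiv0$. The distributed LS estimate
$\bm\theta_{t,i}$ and the local squared error $\sigma_{t,i}$ are defined by
\begin{align}
\bm P^{-1}_{t+1,i}&=\sum_{j\in N_i}a_{ij}
 \big(\bm P^{-1}_{t,j}+\bm\varphi_{t,j}\bm\varphi_{t,j}^T\big),\label{eq:P}\\
\bm P^{-1}_{t+1,i}\bm\theta_{t+1,i}&=\sum_{j\in N_i}a_{ij}
 \big(\bm P^{-1}_{t,j}\bm\theta_{t,j}+\bm\varphi_{t,j}y_{t+1,j}\big),\label{eq:LS}\\
\sigma_{t+1,i}(\bm\xi)&=\sum_{j\in N_i}a_{ij}
 \big(\sigma_{t,j}(\bm\xi)+[y_{t+1,j}-\bm\varphi_{t,j}^T\bm\xi]^2\big).
 \label{eq:sigma}
\end{align}
Write $\lambda_{t,i}=\lambda_{\min}(\bm P^{-1}_{t,i})$ and
$\Lambda_{t,i}=\lambda_{\max}(\bm P^{-1}_{t,i})$.

\begin{algorithm}[\citealp{GanLiu}]\label{alg}
Sensor $i$ performs three steps.

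\noindent\textbf{Step 1:} Move the LS estimate away from zero:
\begin{equation}\label{eq:hat}
\hat{\bm\theta}_{t+1,i}(l)=\bm\theta_{t+1,i}(l)+\mathrm{sgn}(\bm\theta_{t+1,i}(l))
\sqrt{\frac{\log\Lambda_{t+1,i}}{\lambda_{t+1,i}}},\qquad l=1,\dots,m.
\end{equation}
\textbf{Step 2:} Take positive, possibly data-dependent, coefficients with
\begin{equation}\label{eq:alpha}
\alpha_{t,i}=o(\lambda_{t,i}),\qquad
\Lambda_{t,i}\sqrt{\frac{\log\Lambda_{t,i}}{\lambda_{t,i}}}=o(\alpha_{t,i}).
\end{equation}
\textbf{Step 3:} Let $\bm\xi_{t+1,i}$ be a minimizer of
\begin{equation}\label{eq:J}
\bar J_{t+1,i}(\bm\xi)=\sigma_{t+1,i}(\bm\xi)
+\alpha_{t+1,i}\sum_{l=1}^m\frac{|\bm\xi(l)|}{|\hat{\bm\theta}_{t+1,i}(l)|},
\end{equation}
and output $H_{t+1,i}=\{l:\bm\xi_{t+1,i}(l)=0\}$.
\end{algorithm}

As in \citet{GanLiu}, the square root in (\ref{eq:hat}) is understood to be
positive, that is, $\Lambda_{t+1,i}>1$, so that (\ref{eq:J}) is defined. We need
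this only for large $t$.

\subsection{Set convergence}

The three assumptions are those of \citet{GanLiu}.

\begin{assumption}\label{a1}
Any two sensors are joined by a path in $\mathcal G$.
\end{assumption}

\begin{assumption}\label{a2}
Let $\mathscr F_t=\sigma\{\bm\varphi_{k,i},w_{k,i}:k\le t,\ 1\le i\le n\}$. Each
$\{w_{k,i},\mathscr F_k\}$ is a martingale difference sequence, and
$\sup_{k\ge0}E[|w_{k+1,i}|^\delta\mid\mathscr F_k]<\infty$ a.s.\ for some constant
$\delta>2$.
\end{assumption}

\begin{assumption}[Cooperative non-persistent excitation]\label{a3}
Almost surely,
\[
\frac{r_t}{\lambda^{n,t}_{\min}}\sqrt{\frac{\log r_t}{\lambda^{n,t}_{\min}}}
\longrightarrow0\qquad(t\to\infty),
\]
where
\begin{align*}
r_t&=\max_{1\le j\le n}\lambda_{\max}(\bm P_{0,j}^{-1})
 +\sum_{j=1}^n\sum_{k=0}^t\|\bm\varphi_{k,j}\|^2,\\
\lambda^{n,t}_{\min}&=\lambda_{\min}\Big(\sum_{j=1}^n\bm P_{0,j}^{-1}
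 +\sum_{j=1}^n\sum_{k=0}^{t-D_{\mathcal G}+1}
 \bm\varphi_{k,j}\bm\varphi_{k,j}^T\Big).
\end{align*}
\end{assumption}

\begin{theorem}[Set convergence]\label{thm}
Let Assumptions \ref{a1}--\ref{a3} hold. For almost every sample path there is an
integer $T_0$ such that Algorithm~\ref{alg} gives
\[
H_{t+1,i}=H^*\qquad\text{for all }t\ge T_0\text{ and all }i\in\{1,\dots,n\}.
\]
In addition,
$\|\bm\xi_{t+1,i}-\bm\theta\|=O(\alpha_{t+1,i}/\lambda_{t+1,i})=o(1)$ a.s.
\end{theorem}

We prove the theorem in Subsection~\ref{sec:proofthm}.

\begin{remark}
Theorem~3 of \citet{GanLiu} also assumes that
$\log r_t=O(\log r_{t-D_{\mathcal G}+1})$. That hypothesis plays no role below. As
in their statement, the regressors need not be independent, stationary or bounded,
and the supremum in Assumption~\ref{a2} may be random.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Define
\[
\bm\Psi_{t+1,i}=\sum_{j=1}^n\sum_{k=0}^t a^{(t+1-k)}_{ij}
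 \bm\varphi_{k,j}\bm\varphi_{k,j}^T,\qquad
\bm S_{t+1,i}=\sum_{j=1}^n\sum_{k=0}^t a^{(t+1-k)}_{ij}\bm\varphi_{k,j}w_{k+1,j}.
\]
Iterating (\ref{eq:P})--(\ref{eq:sigma}) and inserting (\ref{eq:model}) gives
\begin{align}
\bm P^{-1}_{t+1,i}&=\bm\Psi_{t+1,i}+\sum_{j=1}^n a^{(t+1)}_{ij}\bm P^{-1}_{0,j},
 \label{eq:id1}\\
\bm P^{-1}_{t+1,i}(\bm\theta_{t+1,i}-\bm\theta)&=\bm S_{t+1,i}
 +\sum_{j=1}^n a^{(t+1)}_{ij}\bm P^{-1}_{0,j}(\bm\theta_{0,j}-\bm\theta),
 \label{eq:id2}\\
\sigma_{t+1,i}(\bm\theta+\bm u)&=\sigma_{t+1,i}(\bm\theta)-2\bm u^T\bm S_{t+1,i}
 +\bm u^T\bm\Psi_{t+1,i}\bm u.\label{eq:id3}
\end{align}
The sums over $j$ in (\ref{eq:id1}) and (\ref{eq:id2}) are bounded in $t$.

Two preliminary lemmas bound $\bm S_{t+1,i}$. The first concerns the data of one
sensor. Put
\[
\bm M_{t,j}=\sum_{k=0}^t\bm\varphi_{k,j}w_{k+1,j},\qquad
v_{t,j}=\sum_{k=0}^t\|\bm\varphi_{k,j}\|^2 .
\]

\begin{lemma}\label{lem:scalar}
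Under Assumption~\ref{a2}, for every $j$, almost surely
\[
\sup\{\|\bm M_{t,j}\|:t\ge0,\ v_{t,j}\le x\}=O\big(\sqrt{x\log x}\big)
\qquad(x\to\infty).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_k=E[|w_{k+1,j}|^\delta\mid\mathscr F_k]$, and fix a coordinate $l$ and
an integer $K\ge1$. For each integer $q\ge1$ set
\[
\eta_k=\bm\varphi_{k,j}(l)\,\mathbf 1\{v_{k,j}\le2^q,\ \Gamma_k\le K\},\qquad
X_q=\sup_t\Big|\sum_{k=0}^t\eta_kw_{k+1,j}\Big|.
\]
Then $\eta_k$ is $\mathscr F_k$-measurable and $\sum_k\eta_k^2\le2^q$. By
(\ref{eq:bdg}) and H\"older's inequality,
\[
EX_q^\delta\le C_\delta E\Big(\sum_k\eta_k^2w_{k+1,j}^2\Big)^{\delta/2}
\le C_\delta2^{q(\delta/2-1)}E\sum_k\eta_k^2|w_{k+1,j}|^\delta
\le C_\delta K2^{q\delta/2}.
\]
Hence $\Pr(X_q>\sqrt{q2^q})\le C_\delta Kq^{-\delta/2}$, which is summable since
$\delta>2$. By the Borel--Cantelli lemma, almost surely $X_q\le\sqrt{q2^q}$ for all
large $q$.

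On the event $\{\sup_k\Gamma_k\le K\}$ we have $|\bm M_{t,j}(l)|\le X_q$ whenever
$v_{t,j}\le2^q$. The union of these events over $K$ has probability one, so the
claim follows by taking $q=\lceil\log_2x\rceil$.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{a1} and \ref{a2}, almost surely on the event
$\{\Lambda_{t,i}\to\infty\}$,
\[
\|\bm S_{t+1,i}\|=O\Big(\sqrt{\Lambda_{t+1,i}\log\Lambda_{t+1,i}}\Big).
\]
\end{lemma}

\begin{proof}
Fix $j$, and put $b_0=0$ and $b_h=a^{(h)}_{ij}$ for $h\ge1$. Summation by parts
gives
\[
\sum_{k=0}^t b_{t+1-k}\,\bm\varphi_{k,j}w_{k+1,j}
=\sum_{k=0}^t(b_{t+1-k}-b_{t-k})\,\bm M_{k,j}.
\]
If $b_{t+1-k}=0$, the $k$-th term on the right vanishes by (G1). Otherwise (G1) and
(G2) give $b_{t+1-p}\ge c$ for all $p\le k$, so that
\[
c\,v_{k,j}\le\operatorname{tr}\bm\Psi_{t+1,i}\le m\Lambda_{t+1,i}.
\]
Thus Lemma~\ref{lem:scalar} with $x=m\Lambda_{t+1,i}/c$ bounds, uniformly in $k$,
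all the vectors $\bm M_{k,j}$ that contribute. The absolute values of their
coefficients have a bounded sum by (G2). Summing over $j$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proofthm}

\begin{proof}
There are finitely many sensors, so it suffices to treat one sensor $i$. Fix a
sample path on which Assumption~\ref{a3}, (\ref{eq:alpha}) and
Lemma~\ref{lem:noise} hold. Let $t$ be large, and drop the subscript $(t+1,i)$ from
$\lambda,\Lambda,\alpha,\bm\Psi,\bm S,\hat{\bm\theta}$ and $\bm\xi$.

The sequence $r_t$ is nondecreasing and $r_t\ge\Lambda>1$, so Assumption~\ref{a3}
forces $\lambda^{n,t}_{\min}\to\infty$. By (\ref{eq:id1}), (G1) and (G2), we get
$\lambda\ge c\lambda^{n,t}_{\min}\to\infty$, and therefore
$\frac\lambda2\bm I\le\bm\Psi\le\Lambda\bm I$. Put
\[
\rho=\sqrt{\Lambda\log\Lambda},\qquad\kappa=\sqrt{\Lambda/\lambda}\ge1 .
\]
In this notation, Lemma~\ref{lem:noise} and (\ref{eq:alpha}) read
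\begin{equation}\label{eq:scales}
\|\bm S\|=O(\rho),\qquad\kappa\rho=o(\alpha),\qquad\alpha=o(\lambda).
\end{equation}
The square root in (\ref{eq:hat}) is at most $\rho/\lambda$. So (\ref{eq:id2}) and
(\ref{eq:scales}) yield
\begin{equation}\label{eq:pilot}
\|\hat{\bm\theta}-\bm\theta\|
\le\frac{\|\bm S\|+O(1)+\sqrt m\,\rho}{\lambda}
=O(\rho/\lambda)=o(1/\kappa).
\end{equation}

Let $\bm u=\bm\xi-\bm\theta$. By (\ref{eq:id3}), the optimality equation for
(\ref{eq:J}) is
\begin{equation}\label{eq:kkt}
\bm\Psi\bm u=\bm S-\bm g,\qquad\text{where}\quad
\bm g(l)\in\frac{\alpha}{2|\hat{\bm\theta}(l)|}\,\partial|\bm\xi(l)|
\quad\text{for all }l.
\end{equation}
For $l\notin H^*$ we have $\hat{\bm\theta}(l)\to\bm\theta(l)\ne0$ by
(\ref{eq:pilot}), so $|\bm g(l)|=O(\alpha)$. For $l\in H^*$ we have
$\bm u(l)\bm g(l)=\bm\xi(l)\bm g(l)\ge0$. Also $\|\bm S\|=O(\alpha)$. Multiplying
(\ref{eq:kkt}) by $\bm u^T$ therefore gives, with $C$ independent of $t$,
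\[
\frac\lambda2\|\bm u\|^2\le\bm u^T\bm\Psi\bm u
\le\bm u^T\bm S-\sum_{l\notin H^*}\bm u(l)\bm g(l)\le C\alpha\|\bm u\|.
\]
Since $\bm\Psi^2\le\Lambda\bm\Psi$, it follows that
\begin{equation}\label{eq:two}
\|\bm u\|\le\frac{2C\alpha}{\lambda},\qquad
\|\bm\Psi\bm u\|^2\le\Lambda\,\bm u^T\bm\Psi\bm u\le2C^2\kappa^2\alpha^2 .
\end{equation}

The first inequality in (\ref{eq:two}) is the stated error bound. It shows that
$\bm\xi\to\bm\theta$, so $\bm\xi(l)\ne0$ for all $l\notin H^*$ and all large $t$.

The second gives $\|\bm g\|\le\|\bm S\|+\|\bm\Psi\bm u\|=O(\kappa\alpha)$. For
$l\in H^*$, this and (\ref{eq:pilot}) imply
\[
|\bm g(l)|\,|\hat{\bm\theta}(l)|=O(\kappa\alpha)\cdot o(1/\kappa)=o(\alpha).
\]
By (\ref{eq:kkt}), the left side equals $\alpha/2$ whenever $\bm\xi(l)\ne0$. Hence
$\bm\xi(l)=0$ for all $l\in H^*$ and all large $t$, and so $H_{t+1,i}=H^*$ for all
large $t$.
\end{proof}

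\begin{remark}
The bound $\rho/\lambda$ in (\ref{eq:pilot}) is worse than the usual LS rate
$\sqrt{\log\Lambda/\lambda}$ by the factor $\kappa$. \citet{Zhao} and
\citet{GanLiu} control their cross terms through $\Lambda\|\bm u\|$, which is
$O(\kappa^2\alpha)$, and so they need the sharp rate. The second inequality in
(\ref{eq:two}) gives $O(\kappa\alpha)$ instead. This is why the LS convergence
theory can be left out.
\end{remark}

\begin{remark}
The same proof gives two extensions.

(i) Condition (\ref{eq:alpha}) was used only through $\rho=O(\alpha)$,
$\alpha=o(\lambda)$ and $\kappa\rho=o(\lambda)$. The last relation already follows
from Assumption~\ref{a3}, because $\Lambda\le r_t$ and
$\lambda\ge c\lambda^{n,t}_{\min}$. So the second condition in (\ref{eq:alpha}) can
be weakened to $\sqrt{\Lambda_{t,i}\log\Lambda_{t,i}}=O(\alpha_{t,i})$. Since
$\kappa\rho=o(\lambda)$ implies $\Lambda=o(\lambda^{3/2})$, the choice
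$\alpha_{t,i}=\lambda_{t,i}^\gamma$ works for every fixed $\gamma\in(3/4,1)$.

(ii) The symmetry of $\mathcal A$ was never used. Properties (G1) and (G2), and
hence Theorem~\ref{thm}, hold for every strongly connected directed graph with a
stochastic weight matrix whose diagonal is positive.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The set convergence theorem of \citet{GanLiu} follows from a scalar martingale
bound, a summation by parts and the optimality equation of the estimator. The noise
enters only through the estimate $\|\bm S\|=O(\sqrt{\Lambda\log\Lambda})$, and the
rest of the argument is deterministic. A natural next question is whether a
similarly short proof exists for switching graphs, where the weights need not have
the bounded variation used in Lemma~\ref{lem:noise}.

\end{document}
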